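\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Reinforcement Learning with Linear Optimal Values:\\ Heterogeneous Dynamics and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp regret bounds for reinforcement learning with linear features rest on assumptions about the transition law. The linear $Q^*/V^*$ model assumes only that the two optimal value functions are linear. It is known to be learnable from polynomially many episodes, but its minimax regret has remained open. We determine it up to logarithmic factors. For $N$ episodes of length $H$, rewards in $[0,1]$ and $d$ coefficients per stage, the rate is $d\sqrt{H^3N}$ once $N\ge d^2H^3$, as it is for linear MDPs. We also obtain the minimax rates for a coefficient vector common to all stages, for $K$ consecutive groups of episodes with unknown boundaries, and for average reward. The upper bounds hold even if an adversary changes the MDP in every episode, provided that the episodes of a group have the same optimal values. Our algorithms pool the Bellman estimating equations of a group, using the current value of the estimating function as the instrument. Under this choice the regret is controlled by the growth of a determinant.
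\end{abstract}

\section{Introduction}

In many sequential decision problems the value of an action is much simpler than its consequences. Two patients may follow very different clinical courses and still have the same prospects under each treatment. One would like to share data between such patients, and to explore efficiently, without modeling how either of them evolves.

The linear $Q^*/V^*$ model of Du et al.\ (2021) is a basic setting for this question in reinforcement learning (RL). The optimal action-value function $Q^*$ and the optimal state-value function $V^*$ are linear in known features, and the Markov decision process (MDP) is otherwise unrestricted. Du et al.\ proved a polynomial sample complexity bound, whose powers of the dimension and the horizon exceed those in the known lower bounds. The optimal regret is known for linear MDPs and linear mixture MDPs, where the transition kernel is itself linear. It has not been known whether dropping all structure on the kernel has a statistical price.

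In this paper we show that, to leading order and up to logarithms, it has none. Our starting point is the treatment of heterogeneous offline data by Chen, Song and Jordan (2022). They define a sub-population by its value function and let the dynamics vary within it. Because both of their value functions are linear in one coefficient vector, every trajectory of a sub-population supplies a linear estimating equation with the same root. These equations can be pooled, with any instrument, and the size of the pooled equation measures the fit of a candidate. We carry this construction over to online exploration, where the freedom to choose the instrument turns out to be decisive.

Our contributions are of three kinds. Methodologically, we propose Self-Instrumented Value Iteration (SIVI) and Self-Instrumented Policy Search (SIPS). Both use as instrument the pooled estimating function, evaluated at the optimistic coefficient being played. Theoretically, we prove the following minimax rates, up to logarithmic factors, for rewards in $[0,1]$ at each step.
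\begin{center}
\begin{tabular}{lll}
\hline
Model & Minimax regret & Range\\
\hline
Stage-wise coefficients & $d\sqrt{H^3N}$ & $N\ge d^2H^3$\\
Common coefficient, $K$ value groups & $dH\sqrt{KN}$ & $N\ge d^2K$\\
Average reward, span $B$, $T$ steps & $d\sqrt{BT}$ & $T\ge d^2B$\\
\hline
\end{tabular}
\end{center}
No bound depends on the number of states or actions. The lower bounds use one fixed MDP per group, whereas the upper bounds allow the dynamics to change at every step. Technically, we replace the elliptical potential lemma by a determinant identity that remains valid when the regressors are correlated with the noise.

\subsection{Related work}

Three lines of research bear on our results.

\textbf{Linear function approximation.}
The regret $\tO(d\sqrt{H^3N})$ is optimal for large $N$ in linear mixture MDPs (Zhou, Gu and Szepesv\'ari, 2021) and in linear MDPs (Agarwal, Jin and Zhang, 2023; He et al., 2023). For linear mixtures, Zhou and Gu (2022) obtain the optimal horizon-free rate and Wu, Zhou and Gu (2022) treat average reward. If only $Q^*$ is linear, exponentially many samples can be necessary (Weisz, Amortila and Szepesv\'ari, 2021).

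The linear $Q^*/V^*$ model need not be closed under the Bellman operator, so guarantees for least-squares methods (Zanette et al., 2020; Jin, Liu and Miryoosefi, 2021) do not cover it. Existing general methods estimate average Bellman errors from batches of episodes (Jiang et al., 2017; Du et al., 2021). For on-policy bilinear classes without closedness, Foster et al.\ (2023) and Liu, Wei and Zimmert (2025) obtain regrets of order $N^{3/4}$ and $N^{2/3}$. Dong et al.\ (2020) reach $\sqrt N$ under low Bellman rank, with further polynomial factors that include the number of actions. These methods assume a fixed transition law. To our knowledge, no earlier algorithm matches the lower bound for the linear $Q^*/V^*$ model, even in a fixed MDP.

\textbf{Value-based grouping and changing dynamics.}
From Chen, Song and Jordan (2022) we take the definition of groups by values and the pooled estimating equation. We use neither their fusion penalty nor their asymptotic theory, and they do not study exploration. Grouping \emph{states} by $Q^*$ (Li, Walsh and Littman, 2006) is a special case of our model. For $M$ aggregated state-action pairs per stage, Dong, Van Roy and Zhou (2019) prove the regret bound $\tO(\sqrt{H^5MN})$.

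Adversarial transitions have been studied in tabular games and robust MDPs against a maximin benchmark (Tian et al., 2021; Appel and Kosoy, 2025; Liu et al., 2026). Those results need only a Bellman inequality, but they scale with the number of states. Wei and Luo (2021) bound dynamic regret in terms of the number of changes of the environment. Our procedure for several groups adapts their multi-scale restarts. It counts only changes of the optimal values, although unlike theirs it needs a bound on that count.

\textbf{Instruments and volume arguments.}
The instrumental-variable view of temporal differences goes back to Bradtke and Barto (1996). Confidence sets that bound an estimating function go back to Anderson and Rubin (1949). Our matrix update is a rank-one rescaling in the spirit of the ellipsoid method and the rescaled perceptron (Dunagan and Vempala, 2008). The determinant plays the part that the Gram determinant plays in Abbasi-Yadkori, P\'al and Szepesv\'ari (2011). We also use the total variance argument of Azar, Osband and Munos (2017), and a reduction from vector to scalar martingales in the manner of Rakhlin and Sridharan (2017).

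\subsection{Notation and organization}

We write $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ is the Euclidean or operator norm. For $\beta\in\RR^d$, let $\bar\beta=(\beta^\top,1)^\top$. True coefficients are marked $\mathring\beta$. The notation $\tO$ hides powers of logarithms of the problem parameters and of the inverse failure probability.

Section~\ref{sec:model} sets up the models, and Section~\ref{sec:est} gives the algorithms. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:comp} discusses computation, and Section~\ref{sec:summ} lists what remains open. The proofs are in the appendices.

\section{Statistical Framework}\label{sec:model}

\subsection{Episodic decision process}

The state space $\mathcal X$ and action space $\mathcal A$ are finite but arbitrarily large. At stage $h\in[H]$ of episode $i\in[N]$, the learner sees $X_{i,h}$ and chooses $A_{i,h}$. It then observes a reward $R_{i,h}$ and the next state $X_{i,h+1}$. Initial states are arbitrary. The return is $Y_i=\sum_hR_{i,h}$. Let $\calF_{i,h}$ contain all choices of the learner and the environment up to and including $A_{i,h}$.

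\begin{assumption}[Data generating process]\label{a:dgp}
Rewards are nonnegative and $Y_i\le1$. For each episode there are functions $Q^i_h:\mathcal X\times\mathcal A\to[0,1]$, determined before it starts, such that with $V^i_h(x)=\max_aQ^i_h(x,a)$ and $V^i_{H+1}=0$,
\[
\eps_{i,h}:=R_{i,h}+V^i_{h+1}(X_{i,h+1})-Q^i_h(X_{i,h},A_{i,h})
\quad\text{satisfies}\quad \EE[\eps_{i,h}\mid\calF_{i,h}]=0 .
\]
\end{assumption}

The assumption holds if episode $i$ is run in an MDP with optimal values $Q^i$ and $V^i$. That MDP may be chosen in view of all earlier episodes. The regret is
\[
\Reg=\sum_{i=1}^N\big(V^i_1(X_{i,1})-Y_i\big).
\]

\begin{remark}
We normalize the return to $[0,1]$. If instead each reward lies in $[0,1]$, divide the rewards by $H$ and multiply the episodic bounds below by $H$. This gives the table in the introduction.
\end{remark}

\subsection{Value groups and the Bellman estimating equation}

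\begin{assumption}[Linear optimal values]\label{a:lin}
There are known features $z_h(x,a),u_{h+1}(x)\in\RR^d$ of norm at most one, with $u_{H+1}=0$, and a known $L\ge1$, such that
\[
Q^i_h(x,a)=z_h(x,a)^\top\mathring\beta^i_h,\qquad
V^i_{h+1}(x)=u_{h+1}(x)^\top\mathring\beta^i_h,\qquad
\norm{\mathring\beta^i_h}\le L .
\]
\end{assumption}

If $Q_h$ and $V_{h+1}$ have separate coefficient vectors, concatenating them gives this form with twice the dimension.

\begin{definition}[Value groups]
A value group is a set of episodes with the same coefficients.
\begin{enumerate}
\item[(i)] In the \emph{stage-wise model}, all episodes form one group: $\mathring\beta^i_h=\mathring\beta_h$.
\item[(ii)] In the \emph{common-coefficient model with $K$ groups}, $\mathring\beta^i_h=\mathring\beta^i$ for all $h$, and $[N]$ splits into at most $K\le N$ unknown intervals, each of which is a value group.
\end{enumerate}
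\end{definition}

Define the observable vector
\[
w_{i,h}=\begin{pmatrix}z_h(X_{i,h},A_{i,h})-u_{h+1}(X_{i,h+1})\\ -R_{i,h}\end{pmatrix}\in\RR^{d+1},
\qquad \norm{w_{i,h}}\le3 .
\]
The Bellman residual of a candidate $\beta$ is $w_{i,h}^\top\bar\beta$. At the true coefficient it equals $-\eps_{i,h}$. Hence, for any $\calF_{i,h}$-measurable bounded instrument $\psi_{i,h}$, the vector $\psi_{i,h}w_{i,h}^\top\bar\beta$ has conditional mean zero at the truth. Such terms can be summed over a value group, whatever the dynamics of its members.

\subsection{Average reward}

In this variant there is one trajectory $(X_t,A_t,R_t)$ of length $T$. The history $\calF_t$ runs up to and including $A_t$.

\begin{assumption}[Average-reward model]\label{a:avg}
Rewards lie in $[0,1]$. There are known features $z,u$ of norm at most one, known $B,L\ge1$, and unknown $J\in[0,1]$ and $\mathring\beta$ with $\norm{\mathring\beta}\le L$. The functions $Q=z^\top\mathring\beta$ and $V=u^\top\mathring\beta$ satisfy
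\[
0\le V\le B,\qquad \max_aQ(x,a)=J+V(x),\qquad
\EE[R_t+V(X_{t+1})\mid\calF_t]=Q(X_t,A_t).
\]
\end{assumption}

Here $\Reg=\sum_{t\le T}(J-R_t)$, and $w_t$ and $\eps_t$ are defined as before.

\section{Estimation}\label{sec:est}

Fix a failure probability $\alpha\in(0,1)$ and put
\[
\ell=4+\log(N^2H/\alpha),\qquad
\Gamma=(d+1)\log(1+6LNH),\qquad
W(n)=18n+10^4\ell .
\]
In the average-reward model, take $N=T$ and $H=1$ in these formulas. We make no attempt to optimize constants.

\subsection{Self-instrumented estimating equations}

The vector $w_{i,h}$ contains the next state and is therefore correlated with the noise, so least squares is biased. The usual instrument $z_h$ removes the bias but may lead to a singular system. We let the learner's own decisions determine the instrument.

We store the pooled estimating function as $G(\beta)=M\bar\beta$, where $M$ is a square matrix of order $d+1$. Initially $M=I/(2L)$. Suppose that the learner acts on a candidate $\beta$ with $\norm{G(\beta)}\le\rho$, and then observes $w$. Given a weight $c\in[0,1]$, the update is
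\begin{equation}\label{eq:update}
M\leftarrow M+\psi w^\top,\qquad \psi=c\,G(\beta)/\rho .
\end{equation}
The weight is $c=1$ unless stated otherwise. The instrument $\psi$ is known before $w$ is observed, and $\norm\psi\le1$.

\subsection{Self-Instrumented Value Iteration}

For the stage-wise model we keep one estimating function per stage. Its radius should match the unknown noise level of that stage, so we enlarge the radius when the observed residuals require it. Let
\begin{equation}\label{eq:U}
\kappa=242\,\Gamma\sqrt\ell,\qquad U=2\kappa\sqrt{H\,W(N)}+\kappa^2H^2 .
\end{equation}

\begin{algo}[SIVI]\label{alg:sivi}
For each $h$, initialize $M_h=I/(2L)$, $s_h=U$ and $D_h=0$. Throughout, $\rho_h=28\sqrt{\ell s_h}$. In episode $i$, do the following.
\begin{enumerate}
\item Set $\hat V_{i,H+1}=0$. For $h=H,\dots,1$, define
\begin{gather*}
\calC_{i,h}=\big\{\beta:\ \norm\beta\le L,\ \norm{M_h\bar\beta}\le\rho_h,\
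u_{h+1}(x)^\top\beta\le\hat V_{i,h+1}(x)\text{ for all }x\big\},\\
\hat Q_{i,h}(x,a)=\min\Big\{1,\max_{\beta\in\calC_{i,h}}z_h(x,a)^\top\beta\Big\},\qquad
\hat V_{i,h}(x)=\max_a\hat Q_{i,h}(x,a).
\end{gather*}
\item Act greedily with respect to $\hat Q_{i,h}$. Let $\beta_{i,h}\in\calC_{i,h}$ maximize $z_h(X_{i,h},A_{i,h})^\top\beta$.
\item For each $h$, apply \eqref{eq:update} to $M_h$ with $(\beta_{i,h},w_{i,h},\rho_h)$. Add $\delta_{i,h}^2$ to $D_h$, where
\[
\delta_{i,h}=\hat Q_{i,h}(X_{i,h},A_{i,h})-R_{i,h}-\hat V_{i,h+1}(X_{i,h+1}).
\]
\item If $D_h>s_h$, start a new \emph{phase} at stage $h$: set $s_h\leftarrow4s_h$, $D_h\leftarrow0$ and $M_h\leftarrow I/(2L)$.
\end{enumerate}
If $\calC_{i,h}$ is empty, set $\hat Q_{i,h}=1$ and use the instrument zero.
\end{algo}

\subsection{Self-Instrumented Policy Search}

With a common coefficient, we can add up the equations of all stages. The true coefficients lie in the compact set
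\[
\calB=\big\{\beta:\ \norm\beta\le L,\ 0\le z_1^\top\beta\le1,\
u_h(x)^\top\beta=\max_az_h(x,a)^\top\beta\ \text{ for all }x\text{ and }2\le h\le H\big\}.
\]

\begin{algo}[SIPS$(n)$, for at most $n$ episodes]\label{alg:sips}
Let $\rho=1+10\sqrt{\ell W(n)}$. Call $\beta\in\calB$ \emph{feasible} if $\norm{G(\beta)}\le\rho$. In episode $i$, choose a feasible $\beta_i$ that maximizes $\max_az_1(X_{i,1},a)^\top\beta$, and denote the maximum by $\hat V_i$. Act greedily with respect to $z_h^\top\beta_i$. Then apply \eqref{eq:update} with $\beta_i$ and $w_i=\sum_hw_{i,h}$. If nothing is feasible, set $\hat V_i=-\infty$, act arbitrarily and do not update.
\end{algo}

With several groups, the learner must also decide which episodes to pool. We let copies of SIPS with different memory lengths compete for each episode. Put $C_0=1003\,\Gamma\ell$ and $b=\lceil C_0\sqrt{N/K}\rceil$.

\begin{algo}[SIPS for $K$ groups]\label{alg:groups}
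If $b>N$, act arbitrarily. Otherwise, for $0\le j\le j_{\max}=\lfloor\log_2(N/b)\rfloor$, keep a copy of SIPS$(n_j)$ with $n_j=\lceil C_0^24^j\rceil$. Restart copy $j$ after each block of $b2^j$ consecutive episodes, and also whenever it has played $n_j$ episodes since its last restart. In episode $i$, copy $j$ reports its value $\hat V_i^j$. Let
\[
p_i=\max\Big\{0,\ \max_j\big(\hat V_i^j-2^{-j}\big)\Big\}.
\]
If $p_i>0$, one maximizing copy plays the episode and updates. If $p_i=0$, act arbitrarily and update no copy.
\end{algo}

For average reward, let $\calB'$ be the set of $\beta$ such that $\norm\beta\le L$, $0\le u^\top\beta\le B$, and $\max_az(x,a)^\top\beta-u(x)^\top\beta$ equals a constant $J(\beta)\in[0,1]$ for all $x$.

\begin{algo}[SIPS for average reward]\label{alg:avg}
Let $\rho=2+20\sqrt{\ell(42BT+15000B^2\ell)}$. At the start of a phase, choose $\beta\in\calB'$ to maximize $J(\beta)$ subject to $\norm{G(\beta)}\le\rho/2$. Act greedily with respect to $z^\top\beta$. After each step, apply \eqref{eq:update} with $w_t$ and the weight
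\[
c_t=\rho\big/\big(\rho+B-u(X_t)^\top\beta\big).
\]
End the phase as soon as $\norm{G(\beta)}>\rho$. The matrix $M$ is never reset. If no candidate exists, act arbitrarily from then on.
\end{algo}

\section{Theory}\label{sec:theory}

\subsection{A property of the estimating function}

All upper bounds rest on the following deterministic fact. It says that candidates which nearly solve the pooled equation cannot accumulate a large positive residual.

\begin{lemma}[Determinant bound]\label{lem:det}
Starting from $M_0=I/(2L)$, apply \eqref{eq:update} with a fixed $\rho$ and with $(\beta_j,w_j,c_j)$ for $j\in[n]$. Suppose that $\norm{M_{j-1}\bar\beta_j}\le\rho$ for all $j$ and that $\sum_j\norm{w_j}\le3NH$. Let $e_j=w_j^\top\bar\beta_j$. Then
\begin{equation}\label{eq:det}
\prod_{j=1}^n\Big(1+\frac{c_je_j}{\rho}\Big)=\frac{\det M_n}{\det M_0}\le\exp(\Gamma).
\end{equation}
If in addition $c_j=1$ and $e_j\ge\delta_j\ge-\rho/2$ for all $j$, then
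\begin{equation}\label{eq:sum}
\sum_{j=1}^n\delta_j\le\rho\Gamma+\rho^{-1}\sum_{j=1}^n\delta_j^2 .
\end{equation}
\end{lemma}

At the true coefficient, $G$ is a martingale with instruments in the unit ball. The radius $\rho$ therefore need not grow with the dimension, and the factor $d$ enters once, through $\Gamma$.

\subsection{Regret upper bounds}

\begin{theorem}[Stage-wise coefficients]\label{thm:stage}
Suppose Assumptions \ref{a:dgp} and \ref{a:lin} hold in the stage-wise model. With probability at least $1-\alpha$, Algorithm \ref{alg:sivi} satisfies
\[
\Reg\le U=\tO\big(d\sqrt{HN}+d^2H^2\big).
\]
\end{theorem}

The first term dominates when $N\ge d^2H^3$. One consequence concerns state aggregation.

\begin{corollary}[Aggregation by optimal values]\label{cor:agg}
Let each reward lie in $[0,1]$, and let there be $A$ actions. Suppose that the states at each stage are divided into $S$ known classes, and that $Q_h^*(\cdot,a)$ is constant on each class for every $a$. Then SIVI has regret $\tO(SA\sqrt{H^3N}+S^2A^2H^3)$ with probability at least $1-\alpha$.
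\end{corollary}

This lowers the exponent of $H$ in the leading term from the $5/2$ of Dong, Van Roy and Zhou (2019) to the optimal $3/2$. It costs an additional factor $\sqrt{SA}$.

\begin{theorem}[Common coefficient]\label{thm:common}
Suppose Assumptions \ref{a:dgp} and \ref{a:lin} hold in the common-coefficient model with $K$ groups. Each of the following holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] If $K=1$, then SIPS$(N)$ satisfies $\Reg\le C_0\sqrt N=\tO(d\sqrt N)$.
\item[(ii)] Algorithm \ref{alg:groups} satisfies $\Reg\le6(2+\log_2N)\,C_0\sqrt{KN}=\tO(d\sqrt{KN})$.
\end{enumerate}
\end{theorem}

These bounds depend on $H$ only through logarithms. Changes of the MDP that preserve the value coefficients have no effect on them.

\begin{theorem}[Average reward]\label{thm:avg}
Suppose Assumption \ref{a:avg} holds. With probability at least $1-\alpha$, Algorithm \ref{alg:avg} uses at most $1+2\Gamma$ policies and satisfies $\Reg=\tO(d\sqrt{BT})$.
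\end{theorem}

\subsection{Minimax optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $d\ge9$, $H\ge2$ and $L\ge5$. In each case below there are features such that every algorithm has the stated expected regret on some instance with one fixed MDP per group.
\begin{enumerate}
\item[(i)] In the stage-wise model with $N\ge d^2H$: $\EE\,\Reg\ge cd\sqrt{HN}$.
\item[(ii)] In the common-coefficient model with $N\ge d^2K$ a multiple of $K$: $\EE\,\Reg\ge cd\sqrt{KN}$.
\item[(iii)] In the average-reward model with an integer $B\ge2$, $L\ge5B$, and $T\ge d^2B$ a multiple of $B$: $\EE\,\Reg\ge cd\sqrt{BT}$.
\end{enumerate}
In (i) and (ii) every reward is at most $1/H$.
\end{theorem}

The construction is a variant of those in Zhou, Gu and Szepesv\'ari (2021) and Wu, Zhou and Gu (2022). We include it to verify that hard instances lie in our models. The new content of the paper is in the upper bounds.

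\section{Computation}\label{sec:comp}

Each value $\hat Q_{i,h}(x,a)$ in SIVI is obtained from a second-order cone program in $d$ variables, with one linear constraint per state. In Corollary \ref{cor:agg}, states in the same class give the same constraint. An episode then requires $HSA$ convex programs of size polynomial in $S$ and $A$, however large the underlying state space is.

For general features, the cost of SIVI grows with the number of states, and the search in SIPS is not convex. Some such limitation is unavoidable. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm finds a near-optimal policy in time polynomial in $d$ and $H$ for all MDPs with linear $Q^*$ and $V^*$ (Kane et al., 2022).

\section{Summary}\label{sec:summ}

When both optimal value functions are linear, the transition law may be arbitrary, and may even change adversarially, without increasing the leading order of the minimax regret. The proof pools Bellman equations across trajectories that share their values and lets the pooled equation choose its own instruments.

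Several questions remain. First, we do not know whether the term $d^2H^2$ in Theorem \ref{thm:stage} can be removed, so the stage-wise rate is not determined for $N<d^2H^3$. Second, for state aggregation we have not obtained the optimal powers of $H$ and $SA$ at the same time. Finally, Algorithm \ref{alg:groups} needs a bound on $K$ and treats a group that recurs as a new one.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbasi-Yadkori, Y., D. P\'al and C. Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\item Agarwal, A., Y. Jin and T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}.
\item Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.
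\item Appel, A. and V. Kosoy (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
\item Azar, M. G., I. Osband and R. Munos (2017). Minimax regret bounds for reinforcement learning. \emph{ICML}.
\item Bradtke, S. J. and A. G. Barto (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22.
\item Chen, E. Y., R. Song and M. I. Jordan (2022). Reinforcement learning with heterogeneous data: Estimation and inference. arXiv:2202.00088.
\item Dong, K., J. Peng, Y. Wang and Y. Zhou (2020). Root-$n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}.
\item Dong, S., B. Van Roy and Z. Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
\item Du, S., S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}.
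\item Dunagan, J. and S. Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Programming} 114.
\item Foster, D. J., N. Golowich, J. Qian, A. Rakhlin and A. Sekhari (2023). Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}.
\item He, J., H. Zhao, D. Zhou and Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}.
\item Jiang, N., A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}.
\item Jin, C., Q. Liu and S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}.
\item Kane, D., S. Liu, S. Lovett and G. Mahajan (2022). Computational-statistical gap in reinforcement learning. \emph{COLT}.
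\item Li, L., T. Walsh and M. Littman (2006). Towards a unified theory of state abstraction for MDPs. \emph{ISAIM}.
\item Liu, H., C.-Y. Wei and J. Zimmert (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. Preprint.
\item Liu, J., H. Luo, L. J. Ratliff and Z. Zhang (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
\item Rakhlin, A. and K. Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}.
\item Tian, Y., Y. Wang, T. Yu and S. Sra (2021). Online learning in unknown Markov games. \emph{ICML}.
\item Wei, C.-Y. and H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}.
\item Weisz, G., P. Amortila and C. Szepesv\'ari (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}.
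\item Wu, Y., D. Zhou and Q. Gu (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. \emph{AISTATS}.
\item Zanette, A., A. Lazaric, M. Kochenderfer and E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. \emph{ICML}.
\item Zhou, D. and Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}.
\item Zhou, D., Q. Gu and C. Szepesv\'ari (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}.
\end{list}}

\appendix

\section{Useful lemmas}

We repeatedly use the inequality
\begin{equation}\label{eq:log}
\log(1+x)\ge x-x^2\qquad(x\ge-1/2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:det}]
The update can be written as
\begin{equation}\label{eq:mult}
M_j=M_{j-1}\big(I+(c_j/\rho)\,\bar\beta_jw_j^\top\big).
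\end{equation}
The second factor has determinant $1+c_je_j/\rho$, which gives the identity in \eqref{eq:det}. Every instrument has norm at most one, so $\norm{M_n}\le1/(2L)+3NH$. Hence
\[
\det M_n/\det M_0\le(2L\norm{M_n})^{d+1}\le\exp(\Gamma).
\]
For \eqref{eq:sum}, take logarithms and use
$\log(1+e_j/\rho)\ge\log(1+\delta_j/\rho)\ge\delta_j/\rho-\delta_j^2/\rho^2$.
\end{proof}

\begin{lemma}[Dimension-free concentration]\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_j|\le2$, and let $\psi_j$ be predictable vectors with $\norm{\psi_j}\le1$. Put $S_m=\ell+\sum_{j\le m}\xi_j^2$, where $\ell\ge4$. With probability at least $1-2ne^{-\ell}$,
\[
\Big\lVert\sum_{j\le m}\psi_j\xi_j\Big\rVert\le10\sqrt{\ell S_m}\qquad\text{for all }m\le n .
\]
\end{lemma}

\begin{proof}
Let $Z_m=\sum_{j\le m}\psi_j\xi_j$ and $F_m=(\norm{Z_m}^2+S_m)^{1/2}$. The scalar $a_m=Z_{m-1}^\top\psi_m/F_{m-1}$ is predictable and lies in $[-1,1]$. By concavity of the square root and $S_m\le2S_{m-1}$,
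\[
F_m-F_{m-1}\le\frac{F_m^2-F_{m-1}^2}{2F_{m-1}}
\le a_m\xi_m+\frac{\xi_m^2}{\sqrt{S_{m-1}}}
\le a_m\xi_m+2\sqrt2\big(\sqrt{S_m}-\sqrt{S_{m-1}}\big).
\]
Since $F_0=\sqrt{S_0}$ and $\ell\ge4$, summing gives $\norm{Z_m}\le\sum_{j\le m}a_j\xi_j+\sqrt{2\ell S_m}$.

For $0<\lambda\le1/4$, \eqref{eq:log} shows that $\exp\big(\sum_{j\le m}(\lambda a_j\xi_j-\lambda^2a_j^2\xi_j^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$,
\[
\sum_{j\le m}a_j\xi_j\le\lambda S_m+\ell/\lambda\qquad\text{for all }m .
\]
Take a union bound over $\lambda=2^{-k}$, $2\le k\le n+2$. Because $\ell\le S_m\le\ell(1+n)$, one of these values lies in $(\frac18\sqrt{\ell/S_m},\frac14\sqrt{\ell/S_m}]$. It yields $\sum_{j\le m}a_j\xi_j\le8.25\sqrt{\ell S_m}$, and $8.25+\sqrt2<10$.
\end{proof}

A set of episodes is \emph{predictable} if membership of episode $i$ is decided before $A_{i,1}$ is chosen.

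\begin{lemma}[Total variance]\label{lem:var}
Suppose Assumption \ref{a:dgp} holds, and let $I$ be a predictable set of at most $n$ episodes. With probability at least $1-2NHe^{-\ell}$,
\[
\ell+\sum_{i\in I}\sum_h\eps_{i,h}^2\le W(n).
\]
\end{lemma}

\begin{proof}
Fix an episode and drop its index. Let $f_h=V_h(X_h)$ and $g_h=f_h-Q_h(X_h,A_h)$. Both lie in $[0,1]$, and $f_h-f_{h+1}=R_h+g_h-\eps_h$. Since $f_{H+1}=0$,
\[
\sum_h(f_h-f_{h+1})^2=2\sum_hf_h(f_h-f_{h+1})-f_1^2\le2\sum_h(R_h+g_h)-2\sum_hf_h\eps_h .
\]
Also $\eps_h^2\le3R_h+3g_h+3(f_h-f_{h+1})^2$ and $\sum_h(R_h+g_h)=f_1+\sum_h\eps_h$. Together these give
\[
\sum_h\eps_h^2\le9+\sum_h(9-6f_h)\eps_h .
\]
Sum over $i\in I$. Apply Lemma \ref{lem:conc} to the differences $\eps_{i,h}\mathbf 1\{i\in I\}$, with the scalar instruments $(9-6f_{i,h})/9$. The quantity $S$ to be bounded satisfies
\[
S\le\ell+9n+90\sqrt{\ell S}\le\ell+9n+S/2+4050\ell .
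\]
Hence $S\le18n+8102\ell\le W(n)$.
\end{proof}

\section{Proofs: Stage-wise coefficients}

\begin{proof}[Proof of Theorem \ref{thm:stage}]
Write $\psi_{i,h}$ for the instruments and $W_h=\sum_{i\le N}\eps_{i,h}^2$. By Lemmas \ref{lem:conc} and \ref{lem:var}, the following hold for all $h$ and all $i_0\le n\le N$, except on an event of probability at most $6N^2He^{-\ell}\le\alpha$:
\begin{gather}
\Big\lVert\sum_{i=i_0}^n\psi_{i,h}\eps_{i,h}\Big\rVert\le10\Big(\ell^2+\ell\sum_{i=i_0}^n\eps_{i,h}^2\Big)^{1/2},\label{eq:e1}\\
\sum_{i\le n}\eps_{i,h}\le10\sqrt{\ell(\ell+W_h)},\qquad \sum_hW_h\le W(N).\label{eq:e2}
\end{gather}
We work on the event where they hold. Let $E_{i,h}=(\hat Q_{i,h}-Q_h)(X_{i,h},A_{i,h})$ and $E_{i,H+1}=0$. We prove by induction on $n$ that
\begin{equation}\label{eq:ind}
\mathring\beta_h\in\calC_{i,h}\ \text{ for all }i\le n,\qquad
\sum_{i\le n}E_{i,h}\le U,\qquad\text{for every }h .
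\end{equation}
The case $n=0$ is trivial. Assume \eqref{eq:ind} for $n-1$.

\textsc{Step I} (consequences of optimism). Consider any episode $i$ with $\mathring\beta_h\in\calC_{i,h}$ for all $h$. Then $Q_h\le\hat Q_{i,h}\le1$, so $E_{i,h}\in[0,1]$ and $|\delta_{i,h}|\le2$. By the definitions,
\[
\delta_{i,h}+\eps_{i,h}=E_{i,h}-(\hat V_{i,h+1}-V_{h+1})(X_{i,h+1}).
\]
The subtracted term lies in $[0,E_{i,h+1}]$, because the next action is greedy. Hence
\begin{equation}\label{eq:rec}
(\delta_{i,h}+\eps_{i,h})^2\le E_{i,h}+E_{i,h+1},\qquad
E_{i,h}\le\sum_{k=h}^H(\delta_{i,k}+\eps_{i,k}).
\end{equation}
In particular, the induction hypothesis gives
\begin{equation}\label{eq:close}
\sum_{i<n}(\delta_{i,h}+\eps_{i,h})^2\le2U .
\end{equation}

\textsc{Step II} (the truth is feasible in episode $n$). Fix $h$, and let $s\ge U\ge\ell$ be the value of $s_h$ in episode $n$. Let $I$ consist of the earlier episodes of the current phase at stage $h$. The phase has not ended, so $\sum_{i\in I}\delta_{i,h}^2\le s$. By \eqref{eq:close},
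\[
\sum_{i\in I}\eps_{i,h}^2\le2s+4U\le6s .
\]
At $\beta=\mathring\beta_h$ we have $M_h\bar\beta=\bar\beta/(2L)-\sum_{i\in I}\psi_{i,h}\eps_{i,h}$. By \eqref{eq:e1}, its norm is at most $1+10\sqrt{7\ell s}\le\rho_h$.

Now argue backward in $h$, starting from $\hat V_{n,H+1}=V_{H+1}$. If $\hat V_{n,h+1}\ge V_{h+1}$, then $\mathring\beta_h$ also satisfies the linear constraints of $\calC_{n,h}$. It therefore belongs to $\calC_{n,h}$, and $\hat V_{n,h}\ge V_h$. This proves the first part of \eqref{eq:ind}, and \eqref{eq:rec} now holds for $i=n$ as well.

\textsc{Step III} (residuals at one stage). The constraints defining $\calC_{i,h}$ imply
\[
w_{i,h}^\top\bar\beta_{i,h}
=z_h(X_{i,h},A_{i,h})^\top\beta_{i,h}-R_{i,h}-u_{h+1}(X_{i,h+1})^\top\beta_{i,h}\ge\delta_{i,h}.
\]
Consider a phase with $s_h=s'$, truncated at episode $n$. Its squared residuals $\delta_{i,h}^2$ sum to at most $s'+4\le2s'$. By \eqref{eq:sum}, its residuals sum to at most $29\Gamma\sqrt{\ell s'}$. Successive values of $s'$ quadruple, so with $s$ as in Step II,
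\[
\sum_{i\le n}\delta_{i,h}\le58\Gamma\sqrt{\ell s}.
\]
If $s>U$, the preceding phase ended before episode $n$, and \eqref{eq:close} gives $s/4<\sum_{i<n}\delta_{i,h}^2\le2W_h+4U$. In either case $s\le16(W_h+U)$. Using \eqref{eq:e2} and $\Gamma\ge1$, we conclude that
\begin{equation}\label{eq:stage}
\max\Big\{\sum_{i\le n}\delta_{i,h},\ \sum_{i\le n}(\delta_{i,h}+\eps_{i,h})\Big\}\le\kappa\sqrt{W_h+U}.
\end{equation}

\textsc{Step IV} (summing over stages). By the Cauchy--Schwarz inequality, \eqref{eq:e2} and \eqref{eq:U},
\begin{equation}\label{eq:total}
\sum_{h=1}^H\kappa\sqrt{W_h+U}\le\kappa\sqrt{HW(N)}+\kappa H\sqrt U
\le\kappa\sqrt{HW(N)}+\frac{\kappa^2H^2}2+\frac U2=U .
\end{equation}
Together with \eqref{eq:rec} and \eqref{eq:stage}, this gives $\sum_{i\le n}E_{i,h}\le U$ and completes the induction.

Finally, $\sum_h\delta_{i,h}=\hat V_{i,1}(X_{i,1})-Y_i\ge V_1(X_{i,1})-Y_i$. Thus \eqref{eq:stage} and \eqref{eq:total} with $n=N$ give $\Reg\le U$.
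\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agg}]
Divide the rewards by $H$. Use indicators of class-action pairs for $z_h$ and, in separate coordinates, indicators of classes for $u_{h+1}$. Assumption \ref{a:lin} holds with $d=S(A+1)$ and $L=\sqrt d$. Apply Theorem \ref{thm:stage} and multiply by $H$.
\end{proof}

\section{Proofs: Common coefficient}

\begin{lemma}\label{lem:run}
Let SIPS$(n)$ play a predictable set $I$ of at most $n$ episodes, in each of which it has a feasible candidate.
\begin{enumerate}
\item[(a)] On every sample path, $\sum_{i\in I}(\hat V_i-Y_i)\le C_0\sqrt n$.
\item[(b)] With probability at least $1-4NHe^{-\ell}$, the following holds for every $i\in[N]$. If all episodes of $I$ before $i$ have coefficient $\mathring\beta^i$, then $\hat V_i\ge V^i_1(X_{i,1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\beta_i\in\calB$ and the actions are greedy, the residuals of episode $i$ telescope:
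\[
w_i^\top\bar\beta_i=\hat V_i-Y_i\in[-1,1].
\]
By \eqref{eq:sum}, the sum in (a) is at most $\rho\Gamma+n/\rho$. This is at most $C_0\sqrt n$, because $\sqrt n\le\rho\le1002\,\ell\sqrt n$.

Under the condition in (b), at the start of episode $i$ and with $\beta=\mathring\beta^i$,
\[
G(\beta)=\frac{\bar\beta}{2L}-\sum_{k\in I,\,k<i}\ \sum_h\psi_k\eps_{k,h}.
\]
By Lemmas \ref{lem:conc} and \ref{lem:var}, with the stated probability all partial sums on the right have norm at most $10\sqrt{\ell W(n)}$. Then $\mathring\beta^i$ is feasible, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
For (i), let $I$ be the set of episodes that have a feasible candidate. On the event of Lemma \ref{lem:run}(b), we have $I=[N]$ and $\hat V_i\ge V_1(X_{i,1})$ for all $i$. Part (a) then gives the bound.

For (ii), if $b>N$ then $\Reg\le N\le C_0\sqrt{KN}$. Suppose $b\le N$. A \emph{run} is the life of a copy between two restarts. Index the runs that play at all by the first episode they play. A union bound shows that Lemma \ref{lem:run}(b) holds for all runs with probability at least $1-4N^2He^{-\ell}\ge1-\alpha$. Its conclusion is automatic for a run that has not yet played. Write
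\[
\Reg=\sum_i(p_i-Y_i)+\sum_i\big(V^i_1(X_{i,1})-p_i\big).
\]Episodes with $p_i=0$ contribute at most zero to the first sum. By Lemma \ref{lem:run}(a), a run of copy $j$ that plays $m$ episodes contributes at most $C_0\sqrt{n_j}-2^{-j}m$. This is nonpositive if $m=n_j$, and it never exceeds $2C_0^22^j$. Copy $j$ has at most one run with $m<n_j$ per block, and it has at most $2N/(b2^j)$ blocks. The first sum is therefore at most $4(j_{\max}+1)C_0^2N/b$.

For the second sum, suppose that $i$ is the $m$-th episode of its group. If $b2^j\le m<b2^{j+1}$ for some $j\ge0$, then $j\le j_{\max}$, and the current run of copy $j$ began within the group. Lemma \ref{lem:run}(b) gives $V^i_1(X_{i,1})-p_i\le2^{-j}$. If $m<b$, this difference is at most one. Each group thus contributes at most $(j_{\max}+2)b$.

Since $C_0\sqrt{N/K}\le b\le2C_0\sqrt{N/K}$, we obtain
\[
\Reg\le(j_{\max}+2)\big(Kb+4C_0^2N/b\big)\le6(j_{\max}+2)\,C_0\sqrt{KN}.\qedhere
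\]
\end{proof}

\section{Proofs: Average reward}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
\textsc{Step I} (the truth is feasible). Let $f_t=V(X_t)$ and $g_t=J+f_t-Q(X_t,A_t)$. The number $Q(X_t,A_t)$ is the conditional mean of a variable in $[0,B+1]$. Hence $0\le g_t\le2B$ and $|\eps_t|\le2B$. From $f_t-f_{t+1}=R_t-J+g_t-\eps_t$ we obtain
\begin{gather*}
\eps_t^2\le3+6Bg_t+3(f_t-f_{t+1})^2,\qquad \sum_tg_t\le T+B+\sum_t\eps_t,\\
\sum_t(f_t-f_{t+1})^2\le B^2+2\sum_tf_t(f_t-f_{t+1})\le B^2+2BT+2B\sum_tg_t-2\sum_tf_t\eps_t .
\end{gather*}
Consequently
\[
\sum_t\eps_t^2\le21BT+15B^2+\sum_t(12B-6f_t)\eps_t .
\]
Apply Lemma \ref{lem:conc} to $\eps_t/B$ with the scalar instruments $1-f_t/(2B)$. Then $S=\ell+\sum_t\eps_t^2/B^2$ satisfies $S\le\ell+21T/B+15+120\sqrt{\ell S}$, so $S\le42T/B+15000\ell$. A second application, with the instruments of the algorithm, gives at all times
\[
\norm{G(\mathring\beta)}\le1+10B\sqrt{\ell S}\le\rho/2 .
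\]
Both applications succeed with probability at least $1-4Te^{-\ell}\ge1-\alpha$. On this event a candidate always exists, and the candidate $\beta_t$ in use at time $t$ has $J(\beta_t)\ge J$.

\textsc{Step II} (one phase). Fix a phase with candidate $\beta$, and put $b_t=\rho+B-u(X_t)^\top\beta\in[\rho,\rho+B]$. Greedy play gives $e_t:=w_t^\top\bar\beta=J(\beta)-R_t+b_{t+1}-b_t$. Since $c_t=\rho/b_t$,
\[
1+\frac{c_te_t}\rho=\frac{b_{t+1}}{b_t}\Big(1+\frac{J(\beta)-R_t}{b_{t+1}}\Big)>0 .
\]
The first factors telescope over the phase, and the logarithm of their product is at least $-B/\rho$. By \eqref{eq:log} and $|1/b_{t+1}-1/\rho|\le B/\rho^2$, the logarithm of the second factor is at least $(J(\beta)-R_t)/\rho-2B/\rho^2$.

\textsc{Step III} (summing over phases). By \eqref{eq:mult}, each update within the phase multiplies both $G(\beta)$ and $\det M$ by $1+c_te_t/\rho$. A completed phase takes $\norm{G(\beta)}$ from at most $\rho/2$ to more than $\rho$, so it more than doubles $\det M$. Applying \eqref{eq:det} at the end of the last completed phase shows that there are at most $1+\Gamma/\log2\le1+2\Gamma$ phases. Applying it at time $T$ and using Step II gives
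\[
\Reg\le\sum_t\big(J(\beta_t)-R_t\big)\le\rho\Gamma+\frac{2BT}\rho+B(1+2\Gamma)=\tO\big(d\sqrt{BT}+dB\big).
\]
If $T\ge B$, the first term dominates. If $T<B$, then $\Reg\le T\le\sqrt{BT}$.
\end{proof}

\section{Proofs: Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p=d-8$, let $m\le H/2$ be a positive integer, and suppose $N\ge mp^2$. Put $\Delta=\frac18\sqrt{m/N}$, so that $p\Delta\le1/8$. The actions are $a\in\{\pm1\}^p$, and an instance is indexed by $\mu_1,\dots,\mu_m\in\{\pm1\}^p$.

The states are \emph{wait}, \emph{active}, \emph{good} and \emph{bad}. An episode waits until a stage $\tau$, uniform on $[m]$, at which it is active. This is a Markov process, with activation probability $1/(m-h+1)$ at stage $h$. From the active state, action $a$ leads to \emph{good} with probability $1/2+\Delta a^\top\mu_\tau$, and otherwise to \emph{bad}. Both are absorbing. The good state pays $1/H$ at each stage $h>m$, and all other rewards are zero. A state that is unreachable at a given stage is treated as \emph{bad} there.

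Reaching the good state is worth at least $1/2$. Each wrong sign in the action at stage $\tau$ therefore costs at least $\Delta$ in expected regret. Consider two instances that differ only in coordinate $j$ of $\mu_h$. By the chain rule, the Kullback--Leibler divergence between their data laws is at most
\[
\frac Nm\cdot\frac{(2\Delta)^2}{3/16}=\frac13 .
\]
By Pinsker's inequality, the total variation distance is below $1/2$. Given $\tau=h$ in episode $i$, the action at stage $h$ depends only on earlier episodes and on the learner's randomization. Averaged over the two instances, its $j$-th sign is thus wrong with probability at least $1/4$. For uniformly random $\mu_1,\dots,\mu_m$ it follows that
\begin{equation}\label{eq:lb}
\EE\,\Reg\ge Np\Delta/4=p\sqrt{mN}/32 .
\end{equation}

For (i), take $m=\lfloor H/2\rfloor$. The function $Q_h$ is linear in the four state indicators and in $a\mathbf 1\{\text{active}\}/\sqrt p$. The function $V_{h+1}$ is linear in four further indicators. After dividing the features by $\sqrt2$, Assumption \ref{a:lin} holds with $L=5$. Since $p\ge d/9$ and $m\ge H/3$, \eqref{eq:lb} gives the claim. The case $p=1$ has four states and two actions, which shows that the exponent of $H$ in Corollary \ref{cor:agg} is optimal.

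For (ii), take $m=1$. The optimal state values do not depend on $\mu_1$. The action values are a known function plus $(1-1/H)\Delta a^\top\mu_1$ at the active state. They therefore have a common coefficient of dimension $p+1$ and norm at most $5$. Concatenate $K$ independently drawn instances of $N/K$ episodes each, and apply \eqref{eq:lb} to each of them.

For (iii), take $m=1$ and $H=B$, multiply the rewards by $H$, and run the episodes back to back, with the stage as part of the state. The optimal gain is $J=(1-1/H)(1/2+p\Delta)$. Up to an additive constant, $V$ is zero at the active state. At stage $h\ge2$ it equals $(H-h+1)(1-J)$ at the good state and $-(H-h+1)J$ at the bad state. Thus $V$ does not depend on $\mu_1$ and has span $H-1$. The function $Q$ is a known function plus $(H-1)\Delta a^\top\mu_1$ at the active state, so Assumption \ref{a:avg} holds with $L=5B$. By \eqref{eq:lb} with $N=T/B$, the expected regret is at least $Bp\sqrt{T/B}/32=p\sqrt{BT}/32$.
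\end{proof}

\end{document}
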